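# The Price of Adaptive Data in Offline Markov Games: Exponent 1/3 at a Fixed Equilibrium, 1/2 − Θ(1/H) at the Best-Covered One

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely the error of offline learning in zero-sum Markov games can track *relative uncertainty*, the benchmark of Zhong et al. (2022). They bound the ratio of the two from below by a constant. We show that adaptively collected data make the optimal ratio polynomial in the number of states $S$, even in tabular games with two actions per player. If the benchmark is evaluated at a fixed equilibrium, the optimal ratio for estimating the Nash value is $\widetilde\Theta(HS^{1/3})$, where $H$ is the horizon, and pessimistic value iteration attains it. If the benchmark is evaluated at the best-covered equilibrium, as originally defined, the optimal exponent of $S$ is $1/2-\Theta(1/H)$. Once $H\gtrsim\log S$, the ratio is $\widetilde\Theta(H\sqrt S)$ for both the value and the duality gap. All lower bounds come from one game, in which each player holds a limited number of vetoes. They need only two batches of data, collected by a rule that the learner knows.

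## 1 Introduction

Offline reinforcement learning (RL) draws conclusions from logs recorded by someone else. Such logs are often dependent, because the experimenter revises the behavior policy in light of earlier outcomes. Guarantees stated in terms of observed visit counts are attractive here, since they do not mention a behavior policy.

Zhong et al. (2022) gave such a guarantee for two-player zero-sum Markov games (MGs) with $d$-dimensional linear features. Their algorithm, pessimistic minimax value iteration (PMVI), has error at most $\widetilde O(dH)$ times the relative uncertainty $\mathrm{RU}(\mathcal D)$ of the dataset. They also show that a constant multiple of $\mathrm{RU}(\mathcal D)$ is unavoidable.

Two features distinguish their guarantee. The data may be collected adaptively. Also, $\mathrm{RU}(\mathcal D)$ is an infimum over Nash equilibria (NEs), so the benchmark selects its equilibrium after seeing the data. In tabular games with independent episodes, $dH$ can be replaced by $H$. This leaves two questions.

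> (i) Does a dimension-free guarantee survive adaptive data collection?
>
> (ii) What does it cost to select the equilibrium in hindsight?

We answer both for tabular games, with three contributions.

- **A fixed equilibrium.** With the usual Hoeffding bonus, PMVI brackets the Nash value within $\widetilde O(HS^{1/3})$ times the relative uncertainty of any fixed NE (Theorem 3.2).
- **The best-covered equilibrium.** For every constant $H$, we give an estimator with error $\widetilde O(S^{1/2-1/(4H-2)})\cdot\mathrm{RU}(\mathcal D)$ (Theorem 4.1).
- **Lower bounds.** For each $L\le H/4$, we construct games that force a factor of order $S^{L/(2L+1)}$, for both the value and the duality gap (Theorem 5.1). For $L=1$, the bound holds at a fixed NE.

The table summarizes the optimal factor for estimating the Nash value.

| Data | Equilibrium in the benchmark | Factor |
|---|---|---|
| independent | best-covered | $\widetilde O(H)$ |
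| adaptive | fixed | $\widetilde\Theta(HS^{1/3})$ |
| adaptive, $H$ constant | best-covered | $S^{1/2-\Theta(1/H)}$ |
| adaptive, $H\gtrsim \log S$ | best-covered | $\widetilde\Theta(H\sqrt S)$ |

### 1.1 Related Work

**Offline zero-sum games.** Relative uncertainty extends the single-agent benchmark of Jin et al. (2021). Cui and Du (2022a) introduced the related condition of unilateral concentration. Cui and Du (2022b), Yan et al. (2022) and Xiong et al. (2023) sharpened the rates for independent data. Zhang et al. (2023) weakened the coverage condition under general function approximation.

**Adaptive data.** In linear regression, adaptivity can inflate the error in one coordinate by $\sqrt d$ (Khamaru et al., 2021; Lin et al., 2023). With one-hot features, that loss is only logarithmic. The loss studied here comes from dependence between different steps of the game.

**Comparison with Madhow et al. (2023).** This is the closest work. For tabular policy evaluation from adaptive data, they prove a count-based bound with factor $\widetilde O(H\sqrt S)$, where their $S$ counts states per step. They remove $\sqrt S$ at the cost of an additive term governed by the smallest count in the dataset. Their lower bound concerns experimenters that explore well only in expectation, and it does not bound the error relative to the observed counts. We know of no earlier polynomial lower bound on that ratio in tabular problems. The $\sqrt S$ upper bound that we record in Proposition 3.1 uses the same standard argument as theirs.

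## 2 Preliminaries

### 2.1 Tabular Zero-Sum Markov Games

The state space is a disjoint union of layers $\mathcal S_1=\{x\},\mathcal S_2,\dots,\mathcal S_H$, with $S$ states **in total**. A game with $S_0$ states per step thus has $S\le HS_0$.

A *triple* $z=(s,a,b)$ consists of a state and the actions of the max-player and the min-player. The set of triples is $\mathcal Z$, and $N=|\mathcal Z|$. Each triple has a deterministic reward $r(z)\in[0,1]$ and a distribution $P_z$ on the next layer. We write $P_zf$ for the mean of $f$ under $P_z$. All functions vanish after step $H$. The learner knows the states and actions, but not $r$ or $P$.

Let $V^*$ be the Nash value and $Q^*(z)=r(z)+P_zV^*$. An NE is a Markov pair $(\pi^*,\nu^*)$ that is optimal in the matrix game $Q^*(s,\cdot,\cdot)$ at every state $s$. The duality gap of a pair is

$$\mathrm{SubOpt}(\pi,\nu)=\sup_{\pi'}V^{\pi',\nu}(x)-\inf_{\nu'}V^{\pi,\nu'}(x).$$

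### 2.2 Data Collection

**Assumption 2.1.** The dataset $\mathcal D$ consists of $K$ episodes, generated in sequence. The experimenter may choose each action pair using the entire past. Given that past and the current triple $z$, the next state has law $P_z$.

This assumption implies the compliance condition of Zhong et al., which conditions only on records from the same step. Our lower bounds therefore apply to their setting. Our upper bounds use Assumption 2.1.

Let $n(z)$ be the number of visits to $z$, and let $\widehat P_z$ be the empirical distribution of its successors.

### 2.3 Relative Uncertainty

A tabular game is a linear game with one-hot features. In this case, the definition of Zhong et al. reads

$$\mathrm{RU}(\mathcal D,\pi^*,\nu^*)=\max\Big\{\sup_\nu\mathbb E_{\pi^*,\nu}\sum_{h=1}^H\frac1{\sqrt{1+n(z_h)}},\ \sup_\pi\mathbb E_{\pi,\nu^*}\sum_{h=1}^H\frac1{\sqrt{1+n(z_h)}}\Big\},$$

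$$\mathrm{RU}(\mathcal D)=\inf_{(\pi^*,\nu^*)\text{ NE}}\mathrm{RU}(\mathcal D,\pi^*,\nu^*).$$

The expectations are over a fresh trajectory $z_1,\dots,z_H$ in the true game, with the counts held fixed.

### 2.4 Additional Notation

Fix a failure probability $p\in(0,1)$ and put $\iota=2\log(100NK/p)$. Given a parameter $\gamma\ge1$, let

$$\kappa(z)=\min\{1,\gamma/\sqrt{n(z)}\}\le \sqrt2\,\gamma\,(1+n(z))^{-1/2}.$$

A triple is *trusted* if $n(z)>\gamma^2$. Untrusted triples have $\kappa(z)=1$. The letters $c,C,C_0$ denote positive absolute constants.

## 3 Pessimistic Value Iteration at a Fixed Equilibrium

We use PMVI with empirical means in place of ridge regression.

**Algorithm 1 (tabular PMVI with parameter $\gamma$).** For $h=H,\dots,1$ and each $s\in\mathcal S_h$:

1. If $z=(s,a,b)$ is untrusted, set $\underline Q(z)=0$ and $\overline Q(z)=H-h+1$.
2. If $z$ is trusted, set
$$\underline Q(z)=\max\{0,\ r(z)+\widehat P_z\underline V-H\kappa(z)/2\},$$
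$$\overline Q(z)=\min\{H-h+1,\ r(z)+\widehat P_z\overline V+H\kappa(z)/2\}.$$
3. Let $\underline V(s)$ and $\overline V(s)$ be the values of these two matrix games. Let $\hat\pi(\cdot|s)$ be maximin for $\underline Q$, and let $\hat\nu(\cdot|s)$ be minimax for $\overline Q$.

Known techniques give two baselines.

**Proposition 3.1.** *With probability at least $1-p$, the interval $[\underline V(x),\overline V(x)]$ contains $V^*(x)$, and*

$$\mathrm{SubOpt}(\hat\pi,\hat\nu)\le\overline V(x)-\underline V(x)\le CH\gamma\cdot\mathrm{RU}(\mathcal D),$$

*in each of the following cases.*

1. *The parameter is $\gamma=4\sqrt{S+\iota}$.*
2. *The episodes are i.i.d., $\gamma=4\sqrt\iota$, and the data are subsampled as in Appendix A.*

*Proof.* See Appendix A. ∎

Our first result keeps the small bonus on adaptive data.

**Theorem 3.2.** *Fix an NE $(\pi^*,\nu^*)$ and run Algorithm 1 with $\gamma=4\sqrt\iota$. With probability at least $1-p$, the interval $[\underline V(x),\overline V(x)]$ contains $V^*(x)$, and*

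$$\overline V(x)-\underline V(x)\le 400\,HS^{1/3}\sqrt\iota\cdot\mathrm{RU}(\mathcal D,\pi^*,\nu^*).$$

*Proof.* See Appendix B. ∎

The algorithm does not need to know $(\pi^*,\nu^*)$. The difficulty is that the width of the interval is governed by uncertainty in the *empirical* game. An adaptive experimenter can inflate it by neglecting exactly the successors that were sampled. The proof limits this effect by sending a flow through the empirical game and capping the mass that any one sample carries.

## 4 Sufficiency: The Best-Covered Equilibrium

When the NE is not unique, $\mathrm{RU}(\mathcal D)$ can be much smaller than its value at any fixed NE. To compete with it, we use a different estimator.

Call a game *plausible* if it passes the concentration tests listed in Appendix C.1. Among plausible games, choose one whose relative uncertainty is within a factor of two of the infimum. Output its Nash value $\widehat V$. If no game is plausible, output $0$.

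**Theorem 4.1.** *With probability at least $1-p$,*

$$|\widehat V-V^*(x)|\le 2^{CH}\,\iota\,S^{\frac{H-1}{2H-1}}\cdot\mathrm{RU}(\mathcal D).$$

*Proof.* See Appendix C. ∎

The proof compares two plausible games and uses one player from each. Let $\rho$ be the target ratio. The max-player of the first game can spread the empirical flow over about $\rho^2$ samples. The uncertainty facing the min-player of the second game then grows by a factor of at most about $S/\rho^2$ per step. Solving $(S/\rho^2)^{H-1}=\rho$ gives the exponent.

## 5 Necessity: The Veto Game

**Theorem 5.1.** *Let $L\ge1$ be an integer and $q\in(0,1/2]$. Suppose that*

$$H\ge4L,\qquad S\ge\max\{4H,\ C_0L^3\},\qquad K\ge(SH/q)^2,$$

*and put $H'=H-4L+1$. There are a finite family of games, each with $S$ states and two actions per player, and a single two-batch experimenter, with the following properties.*

1. *In every game of the family, with probability at least $0.95$,*
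$$\mathrm{RU}(\mathcal D)\le CqL^2S^{-\frac L{2L+1}}.$$
*If $L=1$, this also holds for $\mathrm{RU}(\mathcal D,\pi^*,\nu^*)$ at an NE that does not depend on the data.*
2. *For every estimator $\widehat V$, there is a game in the family in which $|\widehat V-V^*(x)|\ge qH'/4$ with probability at least $1/2$. The same holds for the duality gap of any algorithm that outputs a policy pair.*

*The learner may be randomized, and may know both the family and the experimenter.*

*Proof.* See Appendix D. ∎

With probability at least $0.45$, the ratio of the error to the relative uncertainty is therefore at least $cH'S^{L/(2L+1)}/L^2$. The expected ratio, which is the quantity Zhong et al. bound, is at least of the same order. Since $q$ may be as small as $SH/\sqrt K$, the loss persists when the error is of order $K^{-1/2}$.

Here is the idea. In each round, nature draws one of $m$ indices. The experimenter observes about $n$ draws, and later withholds the outcome at exactly the indices it saw. This hides the value completely. With one round, the relative uncertainty is about $n^{-1/2}+n/m$, which gives the exponent $1/3$.

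Now let either player veto a draw and start a new round, with a player's $L$-th veto forfeiting the game. Before that point, vetoes do not change the value. An equilibrium chosen in hindsight can therefore veto precisely the withheld indices. The uncertainty falls to about $n^{-1/2}+(n/m)^L$, which gives the exponent $L/(2L+1)$.

**Corollary 5.2.** *Let $S$ be large, $4\le H\le S/4$, $K\ge4S^2H^2$ and $p=0.1$. Consider the smallest factor $\rho$ for which some estimator achieves $|\widehat V-V^*(x)|\le\rho\cdot\mathrm{RU}$ with probability $1-p$, for all games and experimenters.*

1. *If $\mathrm{RU}$ is taken at a fixed NE, then*
$$cHS^{1/3}\le\rho\le CHS^{1/3}\sqrt\iota.$$
2. *For $\mathrm{RU}(\mathcal D)$ and constant $H$, with constants $c_H,C_H>0$ depending only on $H$,*
$$c_H\,S^{\frac12-\frac1{4\lfloor H/4\rfloor+2}}\le\rho\le C_H\,\iota\,S^{\frac12-\frac1{4H-2}}.$$
3. *For $\mathrm{RU}(\mathcal D)$ and $H\ge8\lceil\log_2S\rceil$,*
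$$cH\sqrt S/\log^2S\le\rho\le CH\sqrt{S+\iota}.$$
*These two bounds also hold for the duality gap.*

*Proof.* Apply Theorem 5.1 with $q=1/2$ and with $L=1$, $L=\lfloor H/4\rfloor$ and $L=\lceil\log_2S\rceil$, respectively. The upper bounds are Theorem 3.2, Theorem 4.1 and Proposition 3.1. ∎

In particular, selecting the equilibrium in hindsight has a polynomial cost already at $H=8$, where the exponent is at least $2/5$.

## 6 Conclusion

Under adaptive data collection, the factor multiplying relative uncertainty cannot be made dimension-free, even in tabular games. For the Nash value, its exponent is $1/3$ at a fixed equilibrium and $1/2-\Theta(1/H)$ at the best-covered one.

We have not determined the constant in $\Theta(1/H)$, and the estimator of Theorem 4.1 is not computationally efficient. For the duality gap, our bounds match only when $H\gtrsim\log S$.

## A Proof of Proposition 3.1

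Here and in Appendix B we treat $\underline V$. The argument for $\overline V$ follows by exchanging the players and replacing $r$ with $1-r$.

For an NE policy $\pi^*$, define

$$W(s)=\max_b\sum_a\pi^*(a|s)\big(\kappa(s,a,b)+P_{s,a,b}W\big).$$

Then $W(x)=\sup_\nu\mathbb E_{\pi^*,\nu}\sum_h\kappa(z_h)\le\sqrt2\gamma\,\mathrm{RU}(\mathcal D,\pi^*,\nu^*)$. Since $\pi^*$ guarantees $V^*(s)$ in $Q^*$ and at most $\underline V(s)$ in $\underline Q$,

$$V^*(s)-\underline V(s)\le\max_b\sum_a\pi^*(a|s)\,(Q^*-\underline Q)(s,a,b).\tag{1}$$

Suppose that

$$|(\widehat P_z-P_z)\underline V|\le H\kappa(z)/2\quad\text{for all trusted }z.\tag{2}$$

Then $0\le r(z)+P_z\underline V-\underline Q(z)\le H\kappa(z)$ for every $z$. By backward induction, the left inequality gives $\underline V\le\inf_\nu V^{\hat\pi,\nu}\le V^*$. The right inequality and (1) give $V^*-\underline V\le HW$ for every NE. This is the argument of Zhong et al., and it remains to verify (2).

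**Case 1.** Apply the Azuma–Hoeffding inequality to the indicators of all $2^S$ sets of states, at every triple and every count. With probability at least $1-p/10$, this gives $|(\widehat P_z-P_z)V|\le H\sqrt{(S+\iota)/(2n(z))}$ for all visited $z$ and all $V\in[0,H]^{\mathcal S}$.

**Case 2.** We use the subsampling idea of Li et al. (2024). Split the episodes into two equal halves, dropping one episode if $K$ is odd. Let $n'$ and $n''$ be the counts in the two halves. Run Algorithm 1 on the first

$$n^\circ(z)=\max\{0,\lfloor n'(z)/4-2\iota\rfloor\}$$

transitions from each $z$ in the second half.

A binomial variable with mean $\lambda$ lies in $[\lambda/2-\iota,\,2\lambda+\iota]$ with probability at least $1-2e^{-\iota}$. So with probability at least $1-p/10$, every $z$ satisfies $n^\circ(z)\le n''(z)$ and $1+n(z)\le C(n^\circ(z)+\iota)$. The bonus computed from $n^\circ$ then satisfies $\kappa(z)\le C\sqrt{\iota/(1+n(z))}$.

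Generate the second half by reading from independent i.i.d. tapes, one per triple. Given the first half, the values of $\underline V$ on layer $h+1$, computed from the first $n^\circ$ tape entries, are independent of the tapes of layer $h$. Hoeffding's inequality gives (2). ∎

## B Proof of Theorem 3.2

Write $\pi=\pi^*$, $\varepsilon=W(x)$ and $\rho=S^{1/3}$. Call $f$ *superharmonic* if $f(s)\ge\sum_a\pi(a|s)P_{s,a,b}f$ for all $s$ and $b$. The function $W$ is superharmonic.

### B.1 Test Functions

For $T\subseteq\mathcal S\cup\mathcal Z$, let $f_T(s)$ be the largest probability with which the min-player, playing against $\pi$ from $s$, can make the trajectory meet $T$. Each $f_T$ is superharmonic. Let $\mu$ be the vector from Lemma E.2, and put $E_t=\{s:\mu(s)<t\}$. There are at most $S+1$ such sets.

We apply Lemma E.1, where $\xi_z$, $\Xi$ and codes are defined, to three codes:

- the functions $f_T$, encoded by listing $T$;
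- the functions $f_{E_t}$, encoded by one letter;
- the functions whose values are multiples of $1/(HK)$, encoded by $S$ letters.

Rounding $f$ to this grid changes $\Xi(f)$ by at most $2$. Hence, with probability at least $1-p/2$, Lemma E.1(ii) holds and

$$\Xi(f_T)\le(|T|+1)\iota,\qquad\Xi(f_{E_t})\le2\iota,\qquad\Xi(f)\le3S\iota\ \text{ for all }f\in[0,1]^{\mathcal S}.\tag{3}$$

As in Azar et al. (2017), concentration at the fixed function $V^*$ gives $\underline V\le V^*$ by induction. It also gives, for trusted $z$,

$$(Q^*-\underline Q)(z)/H\le\kappa(z)+\widehat P_z\Delta,\qquad\text{where }\Delta=(V^*-\underline V)/H.\tag{4}$$

The left side of (4) is at most $1$ for every $z$. We will show that $\Delta(x)\le32\rho\varepsilon$. Adding the two players' bounds then proves the theorem, since $2\cdot32\cdot4\sqrt2<400$.

### B.2 A Capped Flow

Let $b(s)$ attain the maximum in (1), and put $\tau=8\varepsilon/\rho$. Starting from $d(x)=1$, we define masses layer by layer.

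- A state is *light* if $\mu(s)<\rho\varepsilon/S$. A state that is not light is *crowded* if $W(s)\ge1/\rho$ and $d(s)>\tau$. The flow stops at light and crowded states. All other states are *open*.
- An open state $s$ sends mass $e(z)=d(s)\pi(a|s)$ to each triple $z=(s,a,b(s))$. Such a triple, if trusted, is *overloaded* if $e(z)\kappa(z)^2>\tau$ and *passing* otherwise.
- Only passing triples forward their mass: $d(s')=\sum_{z\text{ passing}}e(z)\widehat P_z(s')$.

Let $T$ consist of the crowded states and the overloaded triples. Let $I_T$ be the total mass arriving at $T$, and let $I_0$ be the total mass arriving at light states. Put

$$U=\sum_{s\text{ open}}d(s)\bar\kappa(s),\qquad\bar\kappa(s)=\sum_a\pi(a|s)\kappa(s,a,b(s))\le W(s).$$

For every function $\varphi$,

$$\sum_sd(s)\varphi(s)=\varphi(x)+\sum_{z\text{ passing}}e(z)\widehat P_z\varphi.\tag{5}$$

Taking $\varphi=\Delta$ and using (1) and (4) gives

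$$\Delta(x)\le I_0+I_T+U.\tag{6}$$

For a superharmonic $f\in[0,1]^{\mathcal S}$, define its *drop* by

$$\partial f(s)=f(s)-\sum_{a:\ (s,a,b(s))\text{ passing}}\pi(a|s)P_{s,a,b(s)}f\ \ge0.$$

**Lemma B.1.** *Every such $f$ satisfies*

$$\sum_sd(s)\,\partial f(s)\le2f(x)+\frac U8+\frac{\varepsilon}{\rho}\cdot\frac{\Xi(f)}{\iota}.$$

*Proof.* The function $\log(1+t)$ is concave, vanishes at $0$, and has slope at least $1/2$ on $[0,1]$. Hence

$$\sum_{a\text{ passing}}\pi(a|s)\log(1+P_{s,a,b(s)}f)\le\log\big(1+f(s)-\partial f(s)\big)\le\log(1+f(s))-\tfrac12\partial f(s).$$

Applying (5) to $\varphi=\log(1+f)$ now gives

$$\tfrac12\sum_sd(s)\partial f(s)\le f(x)+\sum_{z\text{ passing}}\frac{e(z)}{n(z)}\xi_z(f).$$

A passing triple has $\iota/n(z)\le\kappa(z)/16$ and $e(z)/n(z)\le\tau/(16\iota)$. By Lemma E.1(iii), the last sum is at most $U/16+\tau\,\Xi(f)/(16\iota)$. ∎

### B.3 Bounding the Three Terms

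**Light states.** Take $f=f_{E_t}$ with $t=\rho\varepsilon/S$. Its drop equals $1$ at light states, and $f(x)\le\rho\varepsilon$ by Lemma E.2. Lemma B.1 and (3) give

$$I_0\le4\rho\varepsilon+U/8.$$

**Crowded states and overloaded triples.** Take $f=f_T$. Its drop equals $1$ at crowded states. At an open state, its drop is at least the $\pi$-probability of the overloaded triples. Thus $\sum_sd(s)\partial f(s)\ge I_T$. Each element of $T$ receives mass more than $\tau$, so $\tau|T|\le I_T$.

To bound $f_T(x)$, fix any strategy of the min-player in the true game.

- By optional stopping, play reaches $\{W\ge1/\rho\}$ with probability at most $\rho\varepsilon$.
- By Markov's inequality, play uses a triple with $\kappa\ge1/\rho$ with probability at most $\rho\varepsilon$.
- An overloaded triple $z$ with $\kappa(z)<1/\rho$ is used with probability at most $\varepsilon/\kappa(z)$. This is less than $e(z)/8$, because $e(z)>\tau/\kappa(z)^2>8\varepsilon/\kappa(z)$.

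Hence $f_T(x)\le2\rho\varepsilon+I_T/8$. Lemma B.1 gives $I_T\le4\rho\varepsilon+I_T/4+U/8+I_T/8+\varepsilon/\rho$, and so

$$I_T\le8\rho\varepsilon+U/5.$$

**Open states.** Take $f=\min\{1,\rho W\}$, which is superharmonic. At an open state with $W(s)<1/\rho$, its drop is at least $\rho\bar\kappa(s)$. By Lemma B.1, these states contribute at most

$$2\varepsilon+U/8+3S\varepsilon/\rho^2\le5\rho\varepsilon+U/8$$

to $U$. Every other open state has $d(s)\le\tau$ and $\mu(s)\ge\rho\varepsilon/S$. By Lemma E.2, these states contribute at most

$$\tau\cdot\frac S{\rho\varepsilon}\sum_s\mu(s)W(s)\le\frac{\tau S}\rho=8\rho\varepsilon.$$

Therefore $U\le15\rho\varepsilon$. It follows that $I_0\le6\rho\varepsilon$ and $I_T\le11\rho\varepsilon$, and (6) gives $\Delta(x)\le32\rho\varepsilon$. ∎

## C Proof of Theorem 4.1

In this appendix we set

$$G=2^{H+3},\qquad\gamma=G\iota,\qquad\rho=S^{\frac{H-1}{2H-1}},\qquad R=8S/\rho^2\ge8.$$

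Note that $R^{H-1}=8^{H-1}\rho$.

### C.1 Plausible Games

Fix a game, and let $X(s)$ be the polytope of optimal strategies of the max-player in $Q^*(s,\cdot,\cdot)$. For *prices* $y\in[0,1]^{\mathcal Z}$, define

$$\Phi_y(s)=\min_{\alpha\in X(s)}\max_b\sum_a\alpha(a)\big(y(s,a,b)+P_{s,a,b}\Phi_y\big).\tag{7}$$

The map $y\mapsto\Phi_y$ is monotone and $H$-Lipschitz in the supremum norm.

Let $J=\lceil\log_2(HK)\rceil$, so that $J+1\le\iota$. Put $y^{-1}=0$, and put $y^j=2^{-j}\lfloor2^jy\rfloor$ for $0\le j\le J$. The function

$$g_j=2^j(\Phi_{y^j}-\Phi_{y^{j-1}})/H$$

takes values in $[0,1]$. It is determined by $j$ and the nonzero entries of $y^j$. We encode it by listing these, which takes at most $1+2^j\|y\|_1$ letters.

A game is *plausible* if the following conditions hold for its own rewards, kernel and value function:

- its rewards agree with the observed rewards;
- the inequality in Lemma E.1(ii) holds;
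- the code just described and the two codes in Lemma E.3 are good.

By Lemma E.1, the true game is plausible with probability at least $1-p$. On that event, the true game and the selected game both have an NE with relative uncertainty at most $3\,\mathrm{RU}(\mathcal D)$. The theorem follows by applying the next lemma to these two games, in both orders, with $\varepsilon=3\sqrt2\gamma\,\mathrm{RU}(\mathcal D)$.

**Lemma C.1.** *Let $\mathcal M$ and $\mathcal M'$ be plausible. Let $\pi$ be an NE policy of the max-player in $\mathcal M$, and let $\nu'$ be an NE policy of the min-player in $\mathcal M'$. Suppose that*

$$\sup_\nu\mathbb E^{\mathcal M}_{\pi,\nu}\sum_h\kappa(z_h)\le\varepsilon,\qquad\sup_{\pi'}\mathbb E^{\mathcal M'}_{\pi',\nu'}\sum_h\kappa(z_h)\le\varepsilon.$$

*Then $V^*_{\mathcal M}(x)-V^*_{\mathcal M'}(x)\le2^{CH}\rho\varepsilon$.*

The rest of this appendix proves the lemma. The symbols $P$, $X$ and $\Phi$ refer to $\mathcal M$, and $P'$ refers to $\mathcal M'$.

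### C.2 Choosing the Flow

Put $\lambda=G\varepsilon/(\rho\gamma^2)$, so that $\lambda\iota\le\varepsilon/(G\rho)$. Any policy $\pi_0\in\prod_sX(s)$ defines a flow from $d(x)=1$ by

$$e(s,a,b)=d(s)\pi_0(a|s)\nu'(b|s),\qquad d(s')=\sum_zw(z)\widehat P_z(s').$$

Here $w(z)=\min\{e(z),\lambda n(z)\}$ for trusted $z$, and $w(z)=0$ otherwise. The flow is continuous in $\pi_0$.

We choose $\pi_0$ together with prices $y$, supported on trusted triples, so that:

- $\pi_0(\cdot|s)$ attains the minimum in (7) at every $s$;
- for trusted $z$, $y(z)=1$ if $e(z)>\lambda n(z)$, and $y(z)=0$ if $e(z)<\lambda n(z)$.

These conditions define a correspondence from a compact convex set to itself, with nonempty convex values and closed graph. Kakutani's theorem (1941) provides a fixed point.

Put $U=\sum_ze(z)\kappa(z)$ and $Y=\sum_ze(z)y(z)$. Then

$$\sum_{z\text{ trusted}}(e-w)(z)\le Y,\qquad\lambda\gamma^2\|y\|_1\le\lambda\sum_zn(z)y(z)\le Y,\qquad\iota\sum_z\frac{w(z)}{n(z)}\le\frac U{G^2}.\tag{8}$$

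Let $\Delta=(V^*_{\mathcal M}-V^*_{\mathcal M'})/H$. Since $\pi_0$ is optimal in $\mathcal M$ and $\nu'$ is optimal in $\mathcal M'$, the number $\Delta(s)$ is at most the $(\pi_0,\nu')$-average of $(Q^*_{\mathcal M}-Q^*_{\mathcal M'})(z)/H$. That quantity is always at most $1$. By plausibility, it is at most $\kappa(z)+\widehat P_z\Delta$ for trusted $z$. Summing along the flow gives

$$\Delta(x)\le U+Y.\tag{9}$$

### C.3 Bounding $Y$ in the First Game

The policy $\pi$ is feasible in (7). Under $\pi$ and any $\nu$, the expected number of visits to triples with $\kappa\ge1/\rho$ is at most $\rho\varepsilon$. Any other triple $z$ is visited with probability at most $\varepsilon/\kappa(z)\le\varepsilon n(z)/(\rho\gamma^2)=\lambda n(z)/G$. By (8),

$$\Phi_y(x)\le\rho\varepsilon+Y/G.$$

Write $\Phi_y=\sum_{j=0}^JH2^{-j}g_j+(\Phi_y-\Phi_{y^J})$. The remainder lies between $0$ and $1/K\le\varepsilon$. Plausibility gives $\Xi(g_j)\le(2^j\|y\|_1+2)\iota$. Apply Lemma E.1(iii) to each $g_j$ and use (8). For every layer $h$, we obtain

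$$
\begin{aligned}
\sum_{z\text{ in layer }h}w(z)(\widehat P_z\Phi_y-2P_z\Phi_y)
&\le\varepsilon+\frac{4HU}{G^2}+2H(J+1)\lambda\iota\|y\|_1+8H\lambda\iota\\
&\le2\varepsilon+\frac{U+Y}{2G}=:\eta.
\end{aligned}
$$

Let $F_h=\sum_{s\in\mathcal S_h}d(s)\Phi_y(s)$, and let $Y_h$ be the part of $Y$ in layer $h$. Because $\pi_0$ attains the minimum in (7),

$$F_h\ge Y_h+\sum_{z\text{ in layer }h}w(z)P_z\Phi_y.$$

Hence $F_{h+1}\le2(F_h-Y_h)+\eta$. Iterating and using $F_{H+1}=0$ gives

$$Y\le2^H(\Phi_y(x)+\eta)\le3\cdot2^H\rho\varepsilon+Y/4+U/8.$$

Thus

$$Y\le2^{H+2}\rho\varepsilon+U/6.\tag{10}$$

### C.4 Bounding $U$ in the Second Game

Let $0\le\tilde w\le w$ and $g\in[0,1]^{\mathcal S}$. Apply Lemma E.3 in $\mathcal M'$ to the sets $\{z:\tilde w(z)>t\,n(z)\}$, and integrate over $t\in(0,\lambda)$. By (8),

$$\sum_z\tilde w(z)(\widehat P_zg-RP'_zg)\le\frac{16\iota\lambda S}R+\frac{16U}{G^2}\le\rho\varepsilon+\frac{16U}{G^2}.\tag{11}$$

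Let $W'(s)$ be the largest expected sum of $\kappa$ from $s$ against $\nu'$ in $\mathcal M'$. Define

$$u_h=\sum_{s\in\mathcal S_h}d(s)\min\{1,R^{H-h}W'(s)\}.$$

Then $u_1\le8^{H-1}\rho\varepsilon$ and $U\le\sum_hu_h$.

For $h<H$, take $g=\min\{1,R^{H-h-1}W'\}$. Apply (11) with $w$ restricted to those triples of layer $h$ where $RP'_zg<1$. On the other triples, use $\widehat P_zg\le1$. This gives

$$
\begin{aligned}
u_{h+1}&\le\sum_{z\text{ in layer }h}e(z)\min\{1,R^{H-h}P'_zW'\}+\rho\varepsilon+\frac{16U}{G^2}\\
&\le u_h+\rho\varepsilon+\frac{16U}{G^2}.
\end{aligned}
$$

The second step uses concavity and the fact that $W'(s)\ge\sum_b\nu'(b|s)P'_{s,a,b}W'$ for every $a$.

Since $G\ge8H$, we conclude that $U\le H(8^{H-1}+H)\rho\varepsilon+U/4$. Together with (9) and (10), this proves Lemma C.1. ∎

## D Proof of the Lower Bound

Put $m=\lfloor S/(6L^2)\rfloor$ and $n=(m/24)^{2L/(2L+1)}$. Then

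$$(24n/m)^L=n^{-1/2}\le17L\,S^{-\frac L{2L+1}}.\tag{12}$$

For large $C_0$, we also have $n\ge8\log(400L^2)$.

### D.1 Construction of the Games

A game is indexed by a bit $\theta$ and bits $\sigma_{ijk}$, for $0\le i,j<L$ and $k\in[m]$. Both players have actions $\{0,1\}$. Besides $x$, the states are as follows.

- Every layer $h\ge2$ has a state *win* and a state *lose*. Each leads to the state of the same name in the next layer.
- For $0\le i,j<L$, there is a *hub* $o_{ij}$ in layer $2(i+j)+2$. The indices $i$ and $j$ count the vetoes used by the max-player and the min-player.
- Each hub has a *pool* of states $(k,v)\in[m]\times\{0,1\}$ in the next layer.

This uses at most $2H+3L^2m\le S$ states, and we add unreachable ones to reach $S$. The reward is $1$ at *win* in layers $h\ge4L$, and $0$ elsewhere. The last pool is in layer $4L-1$, so reaching *win* is always worth $H'$.

**At $x$.** Action $a=0$ leads to $o_{00}$ with probability $q$. Action $a=1$ leads to *win* with probability $q/2$. Otherwise play moves to *lose*.

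**At $o_{ij}$.** The pair $(1,1)$ is a *probe*, and leads to a uniformly random state of the pool. The other three pairs are *draws*. A draw leads to $(k,\sigma_{ijk}\oplus\theta)$, with $k$ uniform. We call these $m$ pool states *regular*.

**At a state $(k,v)$ in the pool of $o_{ij}$.**

- If $a=1$, the max-player vetoes. Play moves to $o_{i+1,j}$, or to *lose* if $i=L-1$.
- If $(a,b)=(0,1)$, the min-player vetoes. Play moves to $o_{i,j+1}$, or to *win* if $j=L-1$.
- If $(a,b)=(0,0)$, the game is *resolved*. Play moves to *win* if $v\oplus\sigma_{ijk}=1$, and to *lose* otherwise.

Resolving at a regular state pays $\theta H'$. By backward induction, every hub and every regular state has value $\theta H'$, and action $0$ is optimal there for both players.

At a regular state, action $1$ is also optimal for the max-player, unless $\theta=1$ and $i=L-1$. It is optimal for the min-player unless $\theta=0$ and $j=L-1$. Finally,

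$$V^*(x)=qH'\max\{\theta,1/2\}.\tag{13}$$

### D.2 The Experimenter

The experimenter plays uniformly at $x$, *win* and *lose*. In each episode it selects a *target* hub uniformly at random. By default it probes at hubs, uses vetoes to steer play to the target, and plays $(1,0)$ in pools from then on. Each hub is thus reached as the target with probability $q/(2L^2)$. The two batches depart from this default as follows.

**First batch ($\lfloor K/2\rfloor$ episodes).** At the target, the experimenter plays a uniformly random draw with probability $t=6L^2n/(q\lfloor K/2\rfloor)\le1$. Each draw triple is then used $n$ times in expectation. An index $k$ is *marked* at $o_{ij}$ if it appears after a draw there.

**Second batch (the remaining episodes).** In the pool of the target, the experimenter plays a uniformly random pair, excluding $(0,0)$ if the index is marked.

Call a triple *blocked* if it resolves the game at a marked index. Blocked triples never occur in the data.

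### D.3 Lower Bound on the Error

Draw $(\theta,\sigma)$ uniformly. The likelihood of a dataset depends on these bits in only two ways:

- draws reveal $\sigma_{ijk}\oplus\theta$ at marked indices;
- resolutions reveal $\sigma_{ijk}$ at unmarked indices.

Flipping $\theta$ and all marked bits $\sigma_{ijk}$ therefore preserves the likelihood. So $\theta$ is independent of the dataset.

By (13), the two possible values differ by $qH'/2$. Any estimate is therefore wrong by at least $qH'/4$ with probability at least $1/2$.

Similarly, the optimal action at $x$ is $1-\theta$, and the other action loses $qH'/2$. With probability at least $1/2$, an output policy puts weight at least $1/2$ on that other action. Its duality gap is then at least $qH'/4$.

Each statement holds on average over the family, and hence in some game. This proves part 2.

### D.4 Upper Bound on the Relative Uncertainty

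Fix any game in the family. By Chernoff bounds, the following hold with probability at least $1-4L^2e^{-n/8}\ge0.99$:

- every draw triple has count at least $n/2$;
- every hub has at most $6n$ marked indices.

Call a triple at a reachable state *ordinary* if it is neither a draw nor blocked. Condition on the first batch. A second-batch episode visits each triple at $x$ or *lose* with probability at least $1/8$. It visits every other ordinary triple with probability at least $q/(16S)$.

Since $K\ge(SH/q)^2$ and $S$ is large, with probability at least $0.99$ these counts are all at least $K/64$ and $qK/(64S)$, respectively. Under any policy pair, play enters a state other than $x$ and *lose* with probability at most $q$. Ordinary triples therefore contribute at most

$$8H/\sqrt K+8Hq\sqrt{S/(qK)}\le16q/\sqrt S$$

to the expected sum of $(1+n(z_h))^{-1/2}$. There are at most $2L-1$ rounds, so draws contribute at most $2Lq\sqrt{2/n}$.

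It remains to choose an NE that avoids blocked triples. Both players play $0$ at hubs. At a regular state, each player plays $1$ exactly when the index is marked and action $1$ is optimal by the rule in Section D.1. At all other states they play optimally.

Suppose that one player follows this NE and the other deviates. Every action pair played at a hub is then a draw. Each round therefore produces a regular state, whose index is marked with conditional probability at most $6n/m$.

The player following the NE spends vetoes only at marked indices. That player allows a blocked triple only after spending $L-1$ vetoes. Reaching a blocked triple thus requires $L$ marked indices in at most $2L-1$ rounds. By (12), this has probability at most

$$q\binom{2L-1}{L}\Big(\frac{6n}m\Big)^L\le q\Big(\frac{24n}m\Big)^L=\frac q{\sqrt n}.$$

A trajectory contains at most one blocked triple. Adding the three contributions gives

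$$\mathrm{RU}(\mathcal D)\le CqL/\sqrt n\le 17CqL^2S^{-\frac L{2L+1}}.$$

If $L=1$, take instead the NE that always plays $0$ at the hub and at regular states. It does not depend on the data. Under a unilateral deviation, it reaches a blocked triple with probability at most $6qn/m\le q/\sqrt n$, so the same bound holds. This proves part 1. ∎

## E Technical Lemmas

For $f\in[0,1]^{\mathcal S}$, define

$$\xi_z(f)=n(z)\big[\widehat P_z\log(1+f)-\log(1+P_zf)\big],\qquad\Xi(f)=\sum_z(\xi_z(f)-\iota)_+,$$

with $\xi_z=0$ when $n(z)=0$. Sums involving $1/n(z)$ run over visited triples.

A *code* assigns functions in $[0,1]^{\mathcal S}$ to some finite words over an alphabet of at most $e^\iota/2$ letters. It may depend on the game, but not on the data. Every alphabet used in this paper has at most $4N^2K\le e^\iota/2$ letters. A code is *good* if $\Xi(f)\le(k+1)\iota$ whenever $f$ has a word of length $k$.

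**Lemma E.1 (Concentration).**

*(i) Each code is good with probability at least $1-p/100$.*

*(ii) With probability at least $1-p/100$, every visited $z$ satisfies $|(\widehat P_z-P_z)V^*|\le H\sqrt{\iota/(2n(z))}$.*

*(iii) If $0\le w(z)\le\lambda n(z)$ for all $z$, then*

$$\frac12\sum_zw(z)(\widehat P_zf-2P_zf)\le\sum_z\frac{w(z)}{n(z)}\xi_z(f)\le\iota\sum_z\frac{w(z)}{n(z)}+\lambda\,\Xi(f).$$

*Proof.* Fix $f$ and $\mathcal J\subseteq\mathcal Z$. The variable $\exp\sum_{z\in\mathcal J}\xi_z(f)$ is the product of the factors $(1+f(s'))/(1+P_zf)$ over all observed transitions $z\to s'$ with $z\in\mathcal J$. By Assumption 2.1, each factor has conditional mean $1$, so the product has mean $1$. Expanding over subsets $\mathcal J$ gives

$$\mathbb E\,e^{\Xi(f)}\le\mathbb E\prod_z\big(1+e^{\xi_z(f)-\iota}\big)=(1+e^{-\iota})^N\le e.$$

By Markov's inequality, a code fails to be good with probability at most

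$$\sum_{k\ge0}(e^\iota/2)^k\,e^{1-(k+1)\iota}=2e^{1-\iota}\le p/100.$$

Part (ii) is the Azuma–Hoeffding inequality with a union bound over triples and counts. In part (iii), the first inequality uses $t/2\le\log(1+t)\le t$ on $[0,1]$. The second uses $\xi_z\le\iota+(\xi_z-\iota)_+$. ∎

The next lemma applies the optimal design argument of Kiefer and Wolfowitz (1960) to stopping distributions. It uses the notation of Appendix B.

**Lemma E.2 (Design).** *There is a vector $\mu\in[0,1]^{\mathcal S}$, depending only on the game and $\pi$, such that:*

- *$\sum_s\mu(s)f(s)\le f(x)$ for every nonnegative superharmonic $f$;*
- *$f_{E_t}(x)\le tS$ for every $t>0$, where $E_t=\{s:\mu(s)<t\}$.*

*Proof.* Let the min-player use any randomized, history-dependent strategy against $\pi$, and let it stop the play at any state. Record the probability of stopping at each state. These vectors form a polytope, and each satisfies the first claim by optional stopping.

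Let $\mathcal S^\circ$ be the set of states at which some vector in the polytope is positive. Choose $\mu$ to maximize $\sum_{s\in\mathcal S^\circ}\log\mu(s)$. First-order optimality gives $\sum_{s\in\mathcal S^\circ}\mu'(s)/\mu(s)\le S$ for every $\mu'$ in the polytope.

Take $\mu'$ from the strategy that maximizes the probability of reaching $E_t$ and stops on arrival. Then $f_{E_t}(x)=\sum_{s\in E_t}\mu'(s)\le tS$. ∎

For the last lemma, fix $R\ge8$ and consider two codes. The first encodes the indicator of a set of states by listing the set. The second maps a list of pairs $(z,n_z)\in\mathcal Z\times[K]$ to the indicator of $\{s:\sum n_zP_z(s)\le8\iota/R\}$.

**Lemma E.3 (Pooled samples).** *If both codes are good, then for every set $\mathcal J$ of visited triples and every $g\in[0,1]^{\mathcal S}$,*

$$\sum_{z\in\mathcal J}n(z)(\widehat P_zg-RP_zg)\le16\iota\,(S/R+|\mathcal J|).$$

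*Proof.* We may assume that $\mathcal J$ is nonempty. Define the measures $\hat\omega=\sum_{z\in\mathcal J}n(z)\widehat P_z$ and $\omega=\sum_{z\in\mathcal J}n(z)P_z$. By Lemma E.1(iii), every set $E$ of states satisfies

$$\hat\omega(E)\le2\omega(E)+2\iota|\mathcal J|+2\,\Xi(\mathbf 1_E).$$

The set $E=\{s:\omega(s)\le8\iota/R\}$ has a word of length $|\mathcal J|$ in the second code. Hence $\hat\omega(E)\le16\iota S/R+6\iota|\mathcal J|$.

Let $E'=\{s\notin E:\hat\omega(s)>R\,\omega(s)\}$. Both $\omega(E')$ and $\iota|E'|$ are at most $\hat\omega(E')/8$. The first code then gives $\hat\omega(E')\le\hat\omega(E')/2+4\iota|\mathcal J|$, so $\hat\omega(E')\le8\iota|\mathcal J|$.

Outside $E\cup E'$ we have $\hat\omega\le R\omega$. The left side of the lemma is therefore at most $\hat\omega(E)+\hat\omega(E')$, which completes the proof. ∎
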